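# The Price of Averaged Smoothness for Multi-Armed Bandits with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how far the theory of nearest neighbour classification carries over to multi-armed bandits with covariates. For Lipschitz rewards, intrinsic dimension $d$ and margin exponent $\alpha<d$, Reeve, Mellor and Brown showed that the minimax regret is $n^{1-(1+\alpha)/(d+2)}$ up to logarithmic factors, just as with full information. In classification, Chaudhuri and Dasgupta obtain the corresponding rate from a weaker hypothesis, which only constrains averages over balls. We prove that no bandit policy can do the same. Under their hypothesis the minimax regret is $n^{1-(1+\alpha)/(d+2+\alpha)}$, up to logarithmic factors, for all $\alpha\le d$. The lower bound holds for every $\alpha$, with two arms and a fixed, known density in the plane. If the ball averages may also err by an arbitrarily small fraction of the local gap, the classification rate is again unchanged. The minimax regret, however, is then of exact order $n^{1-(1+\alpha)/(d+3+\alpha)}$ for every $\alpha$, and explore-then-commit is optimal. Finally, we show that the original rate survives under the pointwise version of the hypothesis, so the loss is caused by averaging.

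## 1 Introduction

In a multi-armed bandit with covariates, a learner repeatedly observes a feature vector, selects an arm and receives the reward of that arm alone. If all rewards were revealed, the task would be supervised classification. It is natural to ask how much the missing feedback costs.

In the standard non-parametric models it costs very little. Yang and Zhu (2002) established consistency by combining forced exploration with local averaging. Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) used adaptive exploration to bring the regret per round down to the classification rate of Audibert and Tsybakov (2007). Guan and Jiang (2018) and Reeve, Mellor and Brown (2018) introduced optimistic nearest neighbour policies. The $k$-NN UCB algorithm of Reeve et al. attains the classification rate under a margin condition, up to logarithmic factors, on metric spaces of unknown intrinsic dimension. Later Hu, Kallus and Mao (2022) treated smoother rewards and Zhao et al. (2025) treated unbounded covariates, and again the bandit and classification exponents agree. For abstract function classes, on the other hand, Foster et al. (2021) showed that a gap between the arms need not help a bandit learner.

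Reeve et al. motivate their algorithm by the theorem of Chaudhuri and Dasgupta (2014) on nearest neighbour classification. That theorem is more general than its bandit counterpart in three respects. Firstly, it measures smoothness by the mass of a ball instead of its radius. Secondly, it only needs the *average* of the regression function over a ball to be close to the value at the centre, an idea which goes back to Györfi (1981). Thirdly, its proof only uses the side of the decision threshold on which this average lies, so it tolerates errors proportional to the local gap.

We show that the first generalisation is available for bandits, whilst each of the other two changes the minimax rate. For $\alpha<d$ the regret per round is as follows, up to logarithmic factors.

| Smoothness | Full information | Bandit feedback |
|---|---|---|
| Pointwise | $n^{-\frac{1+\alpha}{d+2}}$ | $n^{-\frac{1+\alpha}{d+2}}$ (Theorem 1) |
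| Averaged | $n^{-\frac{1+\alpha}{d+2}}$ | $n^{-\frac{1+\alpha}{d+2+\alpha}}$ (Theorem 2) |
| Averaged, with a relative error | $n^{-\frac{1+\alpha}{d+2}}$ | $n^{-\frac{1+\alpha}{d+3+\alpha}}$ (Theorem 3) |

For example, when $d=2$ and $\alpha=1$ the cumulative bandit regrets are $n^{1/2}$, $n^{3/5}$ and $n^{2/3}$. When $\alpha>d+1$ the full information regret is bounded in all three cases, yet the bandit regret grows polynomially in the last two.

The reason is that two arms can be almost tied on average over a ball, although each is much worse than the other on half of it. A classifier sees both halves for free. A bandit learner must pay for them, as in weakly observable feedback graphs (Alon et al., 2015). The upper bound in Theorem 2 therefore requires an estimator which does not sample whole balls. We obtain one from a covering bound for functions which are close to their neighbourhood averages on an arbitrary directed graph.

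## 2 Bandits on a metric measure space

In this section we fix the model and state the hypotheses to be compared.

### 2.1 Notation

Let $(\mathcal X,\rho)$ be a separable metric space, with open balls $B(x,r)$ and closed balls $\bar B(x,r)$. Write $[q]=\{1,\dots,q\}$. There are $A\ge2$ arms, and $P$ is the law of a pair $(X,Y)\in\mathcal X\times[0,1]^A$. Let $\mu$ be the law of $X$ and let $f^a(x)=\mathbb E[Y^a\mid X=x]$. For a set $E$ of positive measure put $f^a(E)=\mu(E)^{-1}\int_Ef^a\,d\mu$.

The gap of arm $a$ is $\Delta^a(x)=\max_bf^b(x)-f^a(x)$. We let $\Delta(x)$ be the smallest positive gap at $x$, or zero if there is none.

The pairs $(X_t,Y_t)$ are drawn independently from $P$. At time $t$ a policy $\pi$ uses its past observations and internal randomness to form a measurable map $\pi_t:\mathcal X\to[A]$. It pulls arm $\pi_t(X_t)$ and sees only that coordinate of $Y_t$. Policies may depend on the horizon $n\geq2$. The expected regret is
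$$\mathcal R_n(\pi,P)=\mathbb E\sum_{t\in[n]}\Delta^{\pi_t(X_t)}(X_t).$$
The positive constants $c,C$, and those implicit in $\asymp$, depend only on $A$ and the parameters of the assumptions in force.

### 2.2 Assumptions

Fix $d,L,\alpha,C_\alpha,\delta_\alpha>0$.

**Assumption 1 (Margin).** For all $\delta\in(0,\delta_\alpha)$ we have $\mu\{0<\Delta<\delta\}\le C_\alpha\delta^\alpha$.

It follows that $\mu\{0<\Delta\le\delta\}\le C\delta^\alpha$ for every $\delta>0$. Hence any measurable $\phi:\mathcal X\to[A]$ satisfies
$$\int\Delta^{\phi(x)}(x)\,\mathbf 1\{\Delta^{\phi(x)}(x)\le\delta\}\,d\mu(x)\le C\delta^{1+\alpha}.\tag{1}$$

We combine Assumption 1 with one of three smoothness conditions. Each is required for all $a\in[A]$, $x,x'\in\operatorname{supp}(\mu)$ and $r>0$.

**Assumption 2 (Pointwise smoothness).** $|f^a(x')-f^a(x)|\le L\,\mu(B(x,\rho(x,x')))^{1/d}$.

**Assumption 3 (Averaged smoothness).** $|f^a(\bar B(x,r))-f^a(x)|\le L\,\mu(B(x,r))^{1/d}$.

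These are the two conditions of Chaudhuri and Dasgupta (2014), with their exponent written as $1/d$. They define smoothness by the first, and point out that their analysis needs only the second.

**Assumption 4 (Relaxed averaged smoothness).** For a fixed $\kappa\in[0,1/2)$,
$$|f^a(\bar B(x,r))-f^a(x)|\le L\,\mu(B(x,r))^{1/d}+\kappa\,\Delta(x).$$

Assumption 2 implies Assumption 3, which is the case $\kappa=0$ of Assumption 4. Reeve et al. assume that the $f^a$ are $\lambda$-Lipschitz and that $\mu(B(x,r))\ge C_dr^d$ for $x\in\operatorname{supp}(\mu)$ and $r<R_{\mathcal X}$. This implies Assumption 2 with $L=C_d^{-1/d}\max\{\lambda,1/R_{\mathcal X}\}$.

In the lower bounds we put
$$g=\min\{1/8,\ 8^{-1/d}L/3\}$$
and suppose that $\delta_\alpha\le g/2$. The lower bound of Reeve et al. also takes $\delta_\alpha$ small. The other parameters are arbitrary.

## 3 Minimax regret

In this section we state the results, beginning with the supervised benchmark.

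### 3.1 Full information

Suppose that for each arm $a$ we have $N$ independent copies of $(X,Y^a)$. The *$k$-NN rule* estimates each $f^a(x)$ by the mean reward of the $k=\lceil N^{2/(d+2)}\rceil$ sample points nearest to $x$, and selects an arm $\phi(x)$ with the largest estimate.

**Proposition 1.** *Under Assumptions 1 and 4, $\ \mathbb E\int\Delta^{\phi(x)}(x)\,d\mu(x)\le CN^{-(1+\alpha)/(d+2)}$.*

This is a minor extension of the margin bound of Chaudhuri and Dasgupta, and Appendix A gives the proof. With full information the regret is therefore at most $C\sum_{t\le n}t^{-(1+\alpha)/(d+2)}$ under any of the three conditions. For $\alpha<d$ this order is optimal (see Audibert and Tsybakov, 2007, and Reeve et al., 2018, Appendix H).

### 3.2 Pointwise smoothness

**Theorem 1.** *There is a policy $\pi$ such that, for every $P$ satisfying Assumptions 1 and 2,*
$$\mathcal R_n(\pi,P)\le C(\log n)^2\,n^{\max\{1-\frac{1+\alpha}{d+2},\,0\}}.$$

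Thus replacing radius by mass leaves the exponent of Reeve et al. unchanged. The proof is in Appendix B.

### 3.3 Averaged smoothness

**Theorem 2.** *(a) There is a probability measure $\mu$ with a Lebesgue density on $(\mathbb R^2,\|\cdot\|_\infty)$ with the following property. For every policy $\pi$ there is a distribution $P$ with marginal $\mu$, satisfying Assumptions 1 and 3, such that for all sufficiently large $n$,*
$$\mathcal R_n(\pi,P)\ge c\,(\log n)^{-2}\,n^{\frac{d+1}{d+2+\alpha}}.$$

*(b) On any separable metric space there is a policy $\pi$ such that, for every $P$ satisfying Assumptions 1 and 3,*
$$\mathcal R_n(\pi,P)\le C(\log n)^3\Big(n^{\frac{d+1}{d+2+\alpha}}+n^{\frac{d+2}{d+4+\alpha}}\Big).$$

The first term in (b) dominates precisely when $\alpha\le d$. The bounds therefore match, up to logarithmic factors, throughout the range in which Reeve et al. prove optimality. In (a) the policy may know $\mu$, and a single distribution serves for all large horizons. In (b) the policy does not know $\mu$.

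The exponent in (a) also arises for Lipschitz rewards when the density is not bounded below (Audibert and Tsybakov, 2007; Zhao et al., 2025). In that setting classification is equally slow, so by Proposition 1 those constructions cannot yield (a).

### 3.4 Relaxed averaged smoothness

**Theorem 3.** *Let $\kappa\in(0,1/2)$.*

*(a) There is a separable metric space with a probability measure $\mu$ with the following property. For every policy $\pi$ there is a distribution $P$ with marginal $\mu$, satisfying Assumptions 1 and 4, such that for all sufficiently large $n$,*
$$\mathcal R_n(\pi,P)\ge c\,n^{\frac{d+2}{d+3+\alpha}}.$$

*(b) Let $\pi$ pull each arm $N=\lceil n^{(d+2)/(d+3+\alpha)}\rceil$ times and then follow the $k$-NN rule. For every $P$ satisfying Assumptions 1 and 4 we have $\mathcal R_n(\pi,P)\le C\,n^{\frac{d+2}{d+3+\alpha}}$.*

Part (b) follows from Proposition 1, since the regret is at most $AN+CnN^{-(1+\alpha)/(d+2)}$. Theorems 2(a) and 3(a) are proved in Section 4, and Theorem 2(b) in Section 5.

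## 4 Regret analysis: lower bounds

We deduce both lower bounds from the more general Theorem 4. The unknown parameters are signs, each of which decides the best arm on a small set called a *satellite*. The satellites are visited too rarely for the signs to be learnt there. The signs are also recorded on a large set $W$, but only in the rewards of an arm which is poor on $W$. The work in the examples is to arrange that ball averages around a satellite recover its sign.

### 4.1 A general lower bound

Let $V$ be the disjoint union of finite sets $V_1,V_2,\dots$, with $K_j=|V_j|$. Fix a marginal $\mu$ and disjoint Borel sets $W$ and $(S_v)_{v\in V}$. For $\sigma\in\{\pm1\}^V$ let $P_\sigma$ have marginal $\mu$ and Bernoulli rewards, with $f^1=f_\sigma$ and $f^a\equiv1/2$ for $a\ge2$. Here $f_\sigma(x)\in[1/4,3/4]$ is jointly measurable in $(\sigma,x)$. Note that $\Delta=|f_\sigma-1/2|$.

We call $(P_\sigma)$ a *satellite family*, with positive parameters $(q_j,\epsilon_j,b_j)$, if the following hold.

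1. For $v\in V_j$ we have $\mu(S_v)=q_j/K_j$, and $f_\sigma=1/2+\epsilon_j\sigma_v$ on $S_v$.
2. We have $f_\sigma\le1/2-g/2$ on $W$.
3. Changing the signs in $V_j$ changes $f_\sigma$ by at most $2b_j$ on $W$, and does not change it outside $W\cup\bigcup_{v\in V_j}S_v$.

**Theorem 4.** *Take a satellite family, a policy $\pi$, and integers $n,j$ with $nq_j\epsilon_j^2\le K_j/200$. Fix the signs outside $V_j$. For all but a proportion $e^{-K_j/16}$ of the choices of signs in $V_j$,*
$$\mathcal R_n(\pi,P_\sigma)\ge\min\Big\{\frac{nq_j\epsilon_j}{4},\ \frac{gK_j}{1600\,b_j^2}\Big\}.\tag{2}$$

**Proof.** We drop the subscript from $K_j,q_j,\epsilon_j,b_j$. Let $\bar f$ be the average of $f_\sigma$ over the signs in $V_j$. Let $\mathbb P_\sigma$ and $\bar{\mathbb P}$ be the laws of the history, including the internal randomness, when $f^1=f_\sigma$ and $f^1=\bar f$ respectively. Suppose that $\sigma$ violates (2).

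Let $T$ count the pulls of arm 1 on $W$. Each costs at least $g/2$, so $\mathbb E_\sigma T\le K/(800b^2)$. For $u'\in[1/4,3/4]$ the Bernoulli divergence satisfies
$$\operatorname{kl}(u,u')\le\frac{(u-u')^2}{u'(1-u')}\le6(u-u')^2.$$
Moreover $|f_\sigma-\bar f|$ equals $\epsilon$ on the satellites indexed by $V_j$, is at most $2b$ on $W$, and vanishes elsewhere. By the chain rule,
$$\operatorname{KL}(\mathbb P_\sigma\|\bar{\mathbb P})\le6nq\epsilon^2+24b^2\,\mathbb E_\sigma T\le K/16.$$

For $v\in V_j$ define the statistic
$$s_v=\frac1n\sum_{t\in[n]}\Big(\frac{2\mu(S_v\cap\{\pi_t=1\})}{\mu(S_v)}-1\Big)\in[-1,1],$$
and put $\langle\sigma,s\rangle=\sum_{v\in V_j}\sigma_vs_v$. Since $X_t$ is independent of $\pi_t$, the expected regret on these satellites is
$$\frac{nq\epsilon}{2}\Big(1-\frac{\mathbb E_\sigma\langle\sigma,s\rangle}{K}\Big).$$
Hence $\mathbb E_\sigma\langle\sigma,s\rangle\ge K/2$. The Donsker–Varadhan inequality gives
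$$\log\bar{\mathbb E}\,e^{\langle\sigma,s\rangle/2}\ge\tfrac12\mathbb E_\sigma\langle\sigma,s\rangle-\operatorname{KL}(\mathbb P_\sigma\|\bar{\mathbb P})\ge3K/16.$$
On the other hand, the average of $\bar{\mathbb E}\,e^{\langle\sigma,s\rangle/2}$ over all choices of signs in $V_j$ is $\bar{\mathbb E}\prod_v\cosh(s_v/2)\le e^{K/8}$. Markov's inequality completes the proof. ∎

To obtain one distribution for all horizons we randomise over all scales at once, as is usual for individual lower bounds (Antos, Györfi and Kohler, 2000). Let $j(n)$ be the least $j$ with $nq_j\epsilon_j^2\le K_j/200$. In both examples below, the sequence $K_j/(q_j\epsilon_j^2)$ tends to infinity, has bounded successive ratios, and is at most a constant times a power of $K_j$. So for large $n$ and $j=j(n)$,
$$K_j/(q_j\epsilon_j^2)\asymp n\qquad\text{and}\qquad K_j\ge n^c.\tag{3}$$
In particular $\sum_ne^{-K_{j(n)}/16}<\infty$. Draw all the signs independently and uniformly. By the Borel–Cantelli lemma, **almost every $\sigma$ satisfies (2) with $j=j(n)$ for all large $n$.**

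In both examples we also have $\Delta\ge g/2$ on the rest of the support, outside the satellites, and $\epsilon_{j+1}/\epsilon_j$ is bounded by a constant less than one. We always take $q_j=c_0\epsilon_j^\alpha$. For $\delta<\delta_\alpha$ this gives
$$\mu\{0<\Delta<\delta\}=\sum_{j:\,\epsilon_j<\delta}q_j\le Cc_0\delta^\alpha.$$
We fix $c_0$ so small that Assumption 1 holds and $\sum_jq_j\le1/2$.

Finally, $f_\sigma$ will have oscillation at most $3g\le L8^{-1/d}$. Consequently **the smoothness inequality only needs checking when $\mu(B(x,r))<1/8$.**

### 4.2 An example in the plane

**Proof of Theorem 2(a).** For each integer $v\ge1$ let $U_v$, $W_v$ and $S_v$ be the closed axis-parallel squares of side one with respective centres
$$10^v(1,2),\qquad10^v(1,-2),\qquad10^v(4,0).$$
Let $W=\bigcup_vW_v$ and $V_j=\{v:2^{j-1}\le v<2^j\}$, so that $K_j=2^{j-1}$. Put
$$p_j=2^{-j}j^{-2}/4,\qquad\epsilon_j=g\,p_j^{1/d}/4,\qquad b_j=2\epsilon_j.$$
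Then $p_1=1/8$, $\ p_j/8\le p_{j+1}\le p_j/2$ and $\sum_j2K_jp_j<1/2$.

For $v\in V_j$ give each of $U_v$ and $W_v$ mass $p_j$, and give $S_v$ mass $q_j/K_j$. Share the remaining mass equally between $U_1$ and $W_1$. The measure $\mu$ is uniform on each square. For $v\in V_j$ define
$$f_\sigma=\begin{cases}1/2+g&\text{on }U_v,\\ 1/2-g+2\epsilon_j\sigma_v&\text{on }W_v,\\ 1/2+\epsilon_j\sigma_v&\text{on }S_v,\end{cases}$$
and let $f_\sigma=1/2$ off the squares. Since $2\epsilon_j\le g/2$, this is a satellite family with oscillation at most $3g$. The value on $S_v$ is the mean of the values on $U_v$ and $W_v$.

*The shape of the balls.* Fix $v$ and write $H=10^v$. Every point of a square of index $v$ is within $0.05H$ of its centre. The squares of smaller index lie in $[0,0.45H]\times[-0.25H,0.25H]$. Those of larger index have first coordinate at least $9.95H$.

Let $x\in W_v$. Its own square is within distance $0.1H$. For a point in a square of smaller index, the horizontal displacement from $x$ is at most $1.05H$ and the vertical displacement lies in $[1.7H,2.3H]$. The distance is therefore the vertical displacement. All other squares are at distance at least $2.9H$. Hence a growing ball around $x$ absorbs
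$$W_v,\ W_{v-1},\ \dots,\ W_1$$
one after another, before meeting any other square. The symmetric statement holds for $x\in U_v$.

Let $x\in S_v$. For a point in $U_v\cup W_v$ or in a square of smaller index, the vertical displacement is at most $2.1H$ and the horizontal displacement lies in $[2.9H,4.05H]$. The distance is now the horizontal displacement. Squares of larger index are at distance at least $5.9H$. Hence a growing ball absorbs
$$S_v,\ U_v\cup W_v,\ S_{v-1},\ U_{v-1}\cup W_{v-1},\ \dots,\ S_1,\ U_1\cup W_1$$
one after another. It always takes equal masses from $U_i$ and $W_i$ for $i\le v$.

*Assumption 3.* Let $x$ lie in a square of index $v$, and suppose that $\mu(B(x,r))<1/8$. Spheres are $\mu$-null, so $\bar B=\bar B(x,r)$ has the same mass, and contains neither $U_1$ nor $W_1$. Let $l\le v$ be the least index of a square which $\bar B$ meets, say $l\in V_j$.

If $l=v$ or $x\in U_v$, then the description above gives $f_\sigma(\bar B)=f_\sigma(x)$. Otherwise $\bar B$ contains $W_{l+1}$, so its mass is at least $p_j/8$. If $x\in W_v$, both $f_\sigma(\bar B)$ and $f_\sigma(x)$ are within $2\epsilon_j$ of $1/2-g$. If $x\in S_v$, both are within $\epsilon_j$ of $1/2$. In either case
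$$|f_\sigma(\bar B)-f_\sigma(x)|\le4\epsilon_j\le L(p_j/8)^{1/d}\le L\,\mu(B(x,r))^{1/d}.$$

*The regret.* We have $K_j\asymp\epsilon_j^{-d}j^{-2}$. For $j=j(n)$, equation (3) gives $j\asymp\log n$ and $\epsilon_j\asymp(n\log^2n)^{-1/(d+2+\alpha)}$. The two terms in (2) have orders $K_j/\epsilon_j$ and $K_j/\epsilon_j^2$. Their minimum therefore has the order of the first, namely
$$n\,(n\log^2n)^{-\frac{1+\alpha}{d+2+\alpha}}\ \ge\ (\log n)^{-2}\,n^{\frac{d+1}{d+2+\alpha}}.\qquad∎$$

The unbounded support serves only to treat all horizons together. For a given horizon we may omit the blocks $V_j$ with $j>j(n)$ and shrink the example into the unit square, since Assumption 3 is invariant under scaling.

### 4.3 An example based on majority votes

When $\kappa>0$ the rewards on $W$ may be rough, so many satellites can share the same neighbours. We store their signs by the classical majority random access code (see Ambainis et al., 2008).

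**Proof of Theorem 3(a).** Put $m_j=\lceil4^{jd}\rceil$, $M_j=4^j+1$ and $V_j=\{j\}\times[m_j]\times[M_j]$. Let
$$\Omega=\prod_{j\ge1}\big([m_j]\times\{\pm1\}^{M_j}\big),$$
with coordinates $\omega_j=(z_j,w_j)$, and let $\nu$ be the product of the uniform measures. For $v=(j,z,i)\in V_j$ define
$$E_v=\{\omega:z_j=z,\ w_{j,i}=1\},\qquad\text{so that}\qquad\nu(E_v)=\frac1{2m_j}.$$
With $b_j=\kappa g2^{-j}/4$, set
$$\psi_\sigma(\omega)=\sum_{j\ge1}b_j\operatorname{sign}\Big(\sum_{i\in[M_j]}w_{j,i}\,\sigma_{(j,z_j,i)}\Big).$$
The terms of the outer sum are independent and have mean zero, and $|\psi_\sigma|\le\kappa g/4$. Conditioning on $E_v$ fixes one of the $M_j$ votes in the $j$-th term to equal $\sigma_v$. This vote is decisive exactly when the others are tied. Therefore
$$\mathbb E_\nu[\psi_\sigma\mid E_v]=b_j\theta_j\sigma_v,\qquad\theta_j=\binom{4^j}{4^j/2}2^{-4^j}\in[2^{-j-1},2^{-j}].\tag{4}$$
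Put $\epsilon_j=b_j\theta_j/2$. Then $\epsilon_j\asymp4^{-j}$, $\ \epsilon_j\le g4^{-j}$ and $\epsilon_{j+1}\le\epsilon_j/2$.

*The space.* Let $\mathcal X$ be the disjoint union of $V$ and two copies $U,W$ of $\Omega$. The distance between distinct points is:

- $2^{-\min\{j:\,\omega_j\ne\omega'_j\}}$ between $\omega$ and $\omega'$ in the same copy;
- $2-2^{-j}$ between $v\in V_j$ and a point of either copy of $E_v$;
- $3$ between two points of $V$;
- $2$ in all other cases.

Each copy is an ultrametric space, and all other distances lie in $[3/2,3]$. So the triangle inequality only needs checking for two points $\omega,\omega'$ of one copy and a third point outside it. Their distances to the third point differ only if it lies in some $V_j$ with $\omega_j\ne\omega_j'$. The difference is then $2^{-j}\le\rho(\omega,\omega')$. Thus $\rho$ is a metric, and it is clearly separable.

Let $S_v=\{v\}$ have mass $q_j/K_j$ for $v\in V_j$. Share the remaining mass equally between $U$ and $W$, in proportion to $\nu$, so that each has mass at least $1/4$. Define
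$$f_\sigma=\tfrac12+g\ \text{ on }U,\qquad f_\sigma=\tfrac12-g+\psi_\sigma\ \text{ on }W,\qquad f_\sigma(v)=\tfrac12+\epsilon_j\sigma_v\ \text{ for }v\in V_j.$$
This is a satellite family with oscillation at most $3g$.

*Assumption 4.* Suppose that $\mu(B(x,r))<1/8$. If $x\in U\cup W$ then $r\le1/2$, so the closed ball stays in the copy containing $x$. There $f_\sigma$ varies by at most $\kappa g/2\le\kappa\Delta(x)$.

If $x=v\in V_j$ then $r\le2$. For $r<2$ the closed ball is either $\{v\}$, or $\{v\}$ together with both copies of $E_v$. By (4) the average over it is exactly $f_\sigma(v)$. For $r=2$ the closed ball is $\{v\}\cup U\cup W$. Since $f_\sigma(U\cup W)=1/2$, the average is within $\epsilon_j$ of $f_\sigma(v)$. The open ball contains both copies of $E_v$, so its mass is at least $1/(4m_j)\ge4^{-jd}/8$. Hence $\epsilon_j\le g4^{-j}\le L\mu(B(v,2))^{1/d}$, as required.

*The regret.* We have $K_j\asymp4^{j(d+1)}$ and $b_j^2\asymp4^{-j}$. For $j=j(n)$, equation (3) gives $n\asymp4^{j(d+3+\alpha)}$. Both terms in (2) then have order $4^{j(d+2)}\asymp n^{(d+2)/(d+3+\alpha)}$. ∎

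## 5 Regret analysis: upper bounds

The proof of Theorem 2(b) has two components. Firstly, we estimate $f^a$ on most of an arbitrary set using rewards from that set alone. Secondly, we show that arm elimination can tolerate the remaining mistakes. We require three lemmas.

Ties in distance are always broken by independent uniform labels attached to the sample points. The first lemma is essentially due to Chaudhuri and Dasgupta.

**Lemma 1.** *Let $(Z_i,\xi_i)_{i\in[N]}$ be i.i.d. with $Z_i\sim\mu$, $\xi_i\in[0,1]$ and $\mathbb E[\xi_i\mid Z_i]=f^a(Z_i)$. Fix $x\in\operatorname{supp}(\mu)$ and $1\le k\le N/2$. Let $\hat\xi(x)$ be the mean of $\xi_i$ over the $k$ nearest neighbours of $x$, and let $r(x)$ be the distance to the $(k+1)$-th. Then*
$$\mathbb P\big[\mu(B(x,r(x)))>2k/N\big]\le e^{-k/4}.$$
*Under Assumption 4 we also have, for all $s>0$,*
$$\mathbb P\big[|\hat\xi(x)-f^a(x)|>L(2k/N)^{1/d}+\kappa\Delta(x)+s\big]\le3e^{-ks^2/4}.$$

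**Proof.** See Appendix C. ∎

For $h\in(0,1]$ define
$$k(h)=\lceil64h^{-2}\log n\rceil,\qquad N(h)=\big\lceil2k(h)\max\{1,(2L/h)^d\}\big\rceil\asymp h^{-d-2}\log n.$$
If $k=k(h)$ and $N\ge N(h)$ then $L(2k/N)^{1/d}\le h/2$. So under Assumption 3,
$$\mathbb P\big[|\hat\xi(x)-f^a(x)|>h\big]\le3n^{-4}.\tag{5}$$

The next lemma makes no assumption on the geometry of the neighbourhoods. Its proof counts the runs of a perceptron-like procedure, a device used for linear classes by Zhang (2002).

**Lemma 2.** *Let $N\ge2$ and $h\in(0,1]$, and let $\Gamma_1,\dots,\Gamma_N\subseteq[N]$ each have $k\geq1$ elements. Define*
$$\mathcal H=\Big\{v\in[0,1]^N:\Big|v_i-\frac1k\sum_{l\in\Gamma_i}v_l\Big|\le h\ \text{ for all }i\Big\}.$$
*There is a set $\mathcal N\subseteq\mathcal H$ with $\log|\mathcal N|\le C(N/k)\log^2(N/h)$ such that every $v\in\mathcal H$ is within $4h$ of a member of $\mathcal N$ in the maximum norm.*

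**Proof.** The set $\mathcal H$ is closed and convex and contains $0$. Given $v\in\mathcal H$, start from $u=0$ and repeat the following step while $D=\|v-u\|_\infty>4h$.

Choose $i\in[N]$ and $s\in\{\pm1\}$ with $s(v_i-u_i)=D$. Choose an integer multiple $\eta$ of $h$ in $[D/4,D/2]$. Replace $u$ by the Euclidean projection $u'$ of $u+s\eta\mathbf 1_{\Gamma_i}$ onto $\mathcal H$.

Since $u,v\in\mathcal H$, we have $s\sum_{l\in\Gamma_i}(v_l-u_l)\ge k(D-2h)\ge kD/2$. Projection does not increase the distance to $v$, so
$$\|v-u'\|_2^2\le\|v-u\|_2^2-k\eta(D-\eta)\le\|v-u\|_2^2-\frac{kD^2}8\le\Big(1-\frac k{8N}\Big)\|v-u\|_2^2.$$
Initially $\|v-u\|_2^2\le N$. Hence the procedure stops within $T=\lceil(8N/k)\log(N/h^2)\rceil$ steps. Each step is determined by the pair $(i,s\eta)$, which takes at most $N/h$ values. The set $\mathcal N$ of possible final vectors therefore has at most $(1+N/h)^T$ elements. ∎

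**Lemma 3.** *Suppose that Assumption 3 holds. Fix an arm $a$, a known Borel set $G$, a number $h\in(0,1]$ with $N(h)<n$, and $m\in[n]$. Suppose we observe $N(h)+1$ covariates, followed by $m$ rounds in which $Y^a_t$ is revealed whenever $X_t\in G$. Then we can construct an estimate $\hat f$ with*
$$\mathbb E\,\mu\{x\in G:|\hat f(x)-f^a(x)|>18h\}\le\frac{Ch^{-d-2}\log^2n}{m}.$$

**Proof.** See Appendix D. ∎

We now insert this estimator into successive elimination (Even-Dar et al., 2006; Perchet and Rigollet, 2013).

**Proof of Theorem 2(b).** Let $h_j=2^{-j}n^{-1/(d+4+\alpha)}$, and let $J\ge0$ be the largest integer with $h_J\ge n^{-1/(d+2+\alpha)}$. For $j\in[J]$ put
$$n_j=\Big\lceil\big(nh_j^{-d-2-\alpha}\big)^{1/2}\Big\rceil,\qquad\text{so that}\qquad h_j^{-d-2}\le n_j\le n.$$
The policy maintains non-empty sets of active arms, starting from $\mathcal A_{-1}(x)=[A]$. It runs as follows until time $n$.

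> **Algorithm 1.**
> 1. In phase $0$, pull each arm $a$ for $N(h_0)$ rounds. Let $\hat f_0^a$ be the $k(h_0)$-nearest neighbour estimate.
> 2. In phase $j\in[J]$, devote $N(h_j)+1+n_j$ rounds to each arm $a$. In these rounds pull $a$ if $a\in\mathcal A_{j-1}(X_t)$, and otherwise pull $\min\mathcal A_{j-1}(X_t)$. Obtain $\hat f_j^a$ from Lemma 3 with $h=h_j$, $m=n_j$ and $G=\{x:a\in\mathcal A_{j-1}(x)\}$.
> 3. At the end of each phase $j\ge0$, set
> $$\mathcal A_j(x)=\Big\{a\in\mathcal A_{j-1}(x):\hat f^a_j(x)\ge\max_{b\in\mathcal A_{j-1}(x)}\hat f_j^b(x)-36h_j\Big\}.$$
> 4. After phase $J$, pull $\min\mathcal A_J(X_t)$.

The schedule is deterministic, and $N(h_j)<n$ for every completed phase. For such a phase, let $F_j$ be the set of $x$ at which $|\hat f_j^a(x)-f^a(x)|>18h_j$ for some $a\in\mathcal A_{j-1}(x)$. By (5), and by Lemma 3 applied conditionally on the earlier phases,
$$\mathbb E\mu(F_0)\le3An^{-4},\qquad\mathbb E\mu(F_j)\le Ch_j^{-d-2}(\log n)^2/n_j\quad(j\ge1).$$

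If $x\notin F_0\cup\dots\cup F_j$, then by induction $\mathcal A_j(x)$ contains every optimal arm, and so all its members have gap at most $72h_j$. Suppose instead that the first of these sets to contain $x$ is $F_i$, with $i\ge1$. Since $\mathcal A_j(x)\subseteq\mathcal A_{i-1}(x)$, all its members have gap at most $144h_i$. Thus for every $x$ and every $a\in\mathcal A_j(x)$,
$$\Delta^a(x)\le\Delta^a(x)\mathbf 1\{\Delta^a(x)\le72h_j\}+\mathbf 1_{F_0}(x)+144\sum_{i=1}^jh_i\mathbf 1_{F_i}(x).$$

Phase $j\ge1$ has at most $Cn_j\log n$ rounds. Summing over rounds and using (1) gives
$$\mathcal R_n\le C\Big(h_0^{-d-2}\log n+nh_J^{1+\alpha}+(\log n)^2\sum_{j=1}^J\big(n_jh_j^{1+\alpha}+nh_j^{-d-1}/n_j\big)\Big).$$
Here $h_0^{-d-2}=n^{(d+2)/(d+4+\alpha)}$ and $nh_J^{1+\alpha}\le Cn^{(d+1)/(d+2+\alpha)}$.

The $j$-th summand is at most $3(nh_j^{\alpha-d})^{1/2}$. The function $h\mapsto(nh^{\alpha-d})^{1/2}$ is monotone. Its values at $h_0$ and at $n^{-1/(d+2+\alpha)}$ are $n^{(d+2)/(d+4+\alpha)}$ and $n^{(d+1)/(d+2+\alpha)}$ respectively. Since $J\le C\log n$, the result follows. ∎

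## 6 Discussion

We have located a limit to the analogy between nearest neighbour classification and bandits with covariates. The rate of Reeve, Mellor and Brown extends to pointwise smoothness measured by mass. It does not extend, for any policy, to the averaged smoothness which suffices in classification. Once a small relative error is allowed as well, adaptive exploration improves on explore-then-commit by at most a constant factor in the worst case.

Our upper bounds are intended to identify minimax rates. Unlike $k$-NN UCB, the policies use the horizon and parameters of the class, and Algorithm 1 is not computationally efficient. We have not optimised the dependence on $A$.

Two questions remain open. Firstly, what is the minimax exponent under Assumption 3 when $\alpha>d$? Theorem 2 only places it between $(d+1)/(d+2+\alpha)$ and $(d+2)/(d+4+\alpha)$. Secondly, our planar example uses the flat sides of the balls of the maximum norm. Does the same lower bound hold for all $\alpha$ with the Euclidean norm in a fixed dimension?

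## Appendix A. Proof of Proposition 1

We may assume that $N$ is large enough that $k\le N/2$. Put $\eta=N^{-1/(d+2)}$, so that $k\ge\eta^{-2}$ and $L(2k/N)^{1/d}\le C\eta$.

Suppose that $\phi(x)=a$ with $\Delta^a(x)>0$. Then the estimate for $a$, or the estimate for a fixed optimal arm, has error at least
$$\Delta^a(x)/2\ge\kappa\Delta(x)+(1/2-\kappa)\Delta^a(x).$$
When $\Delta^a(x)/\eta$ exceeds a suitable constant, Lemma 1 bounds the probability of this by $C\exp(-c\Delta^a(x)^2/\eta^2)$. For smaller gaps the same bound holds trivially, after increasing $C$.

We integrate over the sets $\{(i-1)\eta<\Delta^a\le i\eta\}$ and use (1). The contribution of arm $a$ is at most
$$C\sum_{i\ge1}(i\eta)^{1+\alpha}e^{-c(i-1)^2}\le C\eta^{1+\alpha}.$$
Summing over the arms proves the proposition. ∎

## Appendix B. Proof of Theorem 1

Let $h_j=2^{-j}$ and $\mathcal A_0(x)=[A]$. We run phases $j=1,2,\dots$ until time $n$. Phase $j$ has a block of $N(h_j/4)$ rounds for each arm $a$. In this block we pull $a$ if $a\in\mathcal A_{j-1}(X_t)$, and otherwise pull $\min\mathcal A_{j-1}(X_t)$.

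Consider the $k(h_j/4)$ nearest neighbours of $x$ within the block. If $a$ was pulled at all of them, let $\hat f^a_j(x)$ be their mean reward. Otherwise let $\hat f^a_j(x)=-\infty$. Set
$$\mathcal A_j(x)=\big\{a\in[A]:\hat f_j^a(x)\ge\max_b\hat f_j^b(x)-3h_j/2\big\}.$$

By (5), the first part of Lemma 1 and Assumption 2, there is an event of probability at least $1-4n^{-2}$ on which the following hold for every block $(j,a)$ and every later round $t$.

1. The mean of $Y_s^a$, observed or not, over the neighbours of $X_t$ is within $h_j/4$ of $f^a(X_t)$.
2. Each of these neighbours satisfies $|f^b(X_s)-f^b(X_t)|\le h_j/8$ for all $b$.

We claim that on this event, for every round $t$ after phase $j$,
$$\{a:\Delta^a(X_t)\le h_j\}\subseteq\mathcal A_j(X_t)\subseteq\{a:\Delta^a(X_t)\le2h_j\}.$$
This is clear for $j=0$. Assume it for $j-1$, and let $\Delta^a(X_t)\le h_j$. By property 2, the neighbours of $X_t$ in block $(j,a)$ have $\Delta^a(X_s)\le5h_j/4\le h_{j-1}$. So $a$ was pulled at all of them, and $|\hat f_j^a(X_t)-f^a(X_t)|\le h_j/4$. Moreover, every arm $b$ satisfies $\hat f^b_j(X_t)\le f^b(X_t)+h_j/4$. Hence $\max_b\hat f^b_j(X_t)$ is within $h_j/4$ of $\max_bf^b(X_t)$, and both inclusions follow.

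By (1), a round in phase $j$ has expected regret at most $Ch_j^{1+\alpha}+4n^{-2}$. Phase $j$ is reached only if $2^{j(d+2)}\le Cn$. Therefore
$$\mathcal R_n\le C+C\log n\sum_{j:\,2^{j(d+2)}\le Cn}2^{j(d+1-\alpha)},$$
which gives the stated bound. ∎

## Appendix C. Concentration Inequalities

**Proof of Lemma 1.** Let $p=2k/N$. The first claim is trivial if $p=1$. Otherwise put $r_p=\inf\{r\ge0:\mu(\bar B(x,r))\ge p\}$, so that
$$\mu(B(x,r_p))\le p\le\mu(\bar B(x,r_p)).$$
If $r(x)>r_p$, then at most $k$ sample points lie in $\bar B(x,r_p)$, whereas the expected number is at least $2k$. By Chernoff's bound this has probability at most $e^{-k/4}$.

For the second claim, condition on $r=r(x)$ and on the tie-breaking label $u\in[0,1]$ of the $(k+1)$-th neighbour. The $k$ nearest neighbours, listed in random order, are then i.i.d. Their covariates have law proportional to
$$(1-u)\,\mu|_{B(x,r)}+u\,\mu|_{\bar B(x,r)}.$$
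If $r=0$, the conditional mean of $\hat\xi(x)$ is $f^a(x)$. If $r>0$, it is a convex combination of $f^a(B(x,r))$ and $f^a(\bar B(x,r))$. Both are within $L\mu(B(x,r))^{1/d}+\kappa\Delta(x)$ of $f^a(x)$; for the open ball, apply Assumption 4 with radii increasing to $r$.

Hoeffding's inequality and the first claim bound the required probability by $2e^{-2ks^2}+e^{-k/4}$. This is at most $3e^{-ks^2/4}$ for $s\le1$, and the event is empty for $s>1$. ∎

## Appendix D. Restricted Regression Lemma

In this section we prove Lemma 3. We build candidate functions from the unlabelled covariates, and choose between them by tests in the style of Yatracos (1985).

**Proof of Lemma 3.** Put $N=N(h)+1$ and $k=k(h)$, and let $Z_1,\dots,Z_N$ be the initial covariates. Let $\Gamma_i$ index the $k$ nearest neighbours of $Z_i$ among the others, and take $\mathcal H$ and $\mathcal N$ from Lemma 2. Since $N/k\le Ch^{-d}$ and $1/h\le N\le n$, we have
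$$\Lambda:=\log(n^3|\mathcal N|^2)\le Ch^{-d}\log^2n.$$

For $v\in[0,1]^N$ let $\bar v(x)$ be the mean of $v_i$ over the $k$ nearest neighbours of $x$ among $Z_1,\dots,Z_N$. The *test sets* are
$$T_{uw}=\{x\in G:\bar u(x)-\bar w(x)>13h\},\qquad u,w\in\mathcal N.$$
Index the subsequent rounds by $t\in[m]$, and let $m_T$ count those with $X_t\in T$. Call $u\in\mathcal N$ *plausible* if, for every test set $T$,
$$\Big|\sum_{t:\,X_t\in T}\big(Y_t^a-\bar u(X_t)\big)\Big|\le6h\,m_T+\Lambda/h.\tag{6}$$
This involves only observed rewards. We output $\hat f=\bar u$ for the first plausible $u$, or $\hat f=0$ if there is none.

Let $v=(f^a(Z_i))_{i\in[N]}$ and $E=\{x:|\bar v(x)-f^a(x)|>h\}$. We apply (5) with $\xi_i=f^a(Z_i)$. Taking $x=Z_i$, with the other points as the sample, gives $\mathbb P[v\notin\mathcal H]\le3n^{-3}$. Integrating over $x$ gives $\mathbb E\mu(E)\le3n^{-4}$, so some $X_t$ lies in $E$ with probability at most $3n^{-3}$.

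Now condition on the initial covariates and their tie-breaking labels. For a fixed test set $T$, consider the inequalities
$$\Big|\sum_{t:\,X_t\in T}\big(Y^a_t-f^a(X_t)\big)\Big|\le h\,m_T+\Lambda/h,\qquad m\,\mu(T)\le2m_T+8\Lambda.\tag{7}$$
Since $(hm_T+\Lambda/h)^2\ge4\Lambda m_T$, Hoeffding's inequality, given the $X_t$, shows that the first fails with probability at most $2e^{-8\Lambda}$. The second can fail only if $m\mu(T)>8\Lambda$ and $m_T<m\mu(T)/2$. By Chernoff's bound this has probability at most $e^{-\Lambda}$. So (7) holds for all test sets with probability at least $1-3n^{-3}$.

Hence, with probability at least $1-9n^{-3}$, we have $v\in\mathcal H$, no $X_t$ lies in $E$, and (7) holds for all test sets. On this event choose $w\in\mathcal N$ with $\|w-v\|_\infty\le4h$. Then $|\bar w-f^a|\le5h$ outside $E$, so $w$ is plausible by (7).

Let $u$ be the selected vector, and let $T$ be $T_{uw}$ or $T_{wu}$. Applying (6) to both $u$ and $w$ gives
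$$13h\,m_T\le12h\,m_T+2\Lambda/h.$$
Thus $m_T\le2\Lambda/h^2$, and (7) yields $\mu(T)\le12\Lambda/(mh^2)$.

On $G\setminus(E\cup T_{uw}\cup T_{wu})$ we have $|\hat f-f^a|\le13h+5h$. The expectation in the lemma is therefore at most
$$\frac{24\,\mathbb E\Lambda}{mh^2}+12n^{-3}\le\frac{Ch^{-d-2}\log^2n}{m}.\qquad∎$$
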